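# An elementary proof of the multiplicity theorem for real eigenvalues of even order symmetric tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Chang, Pearson and Zhang [J. Math. Anal. Appl. 350 (2009) 416–422]: relative to a weakly symmetric positive definite tensor of the same even order and dimension $n$, a real weakly symmetric tensor has at least $n$ real eigenvalues, counting multiplicity, with $n$ distinct pairs of real eigenvectors. The proof uses only linear algebra, Taylor's formula and the compactness of the sphere.

*Keywords:* Higher order tensor; Real eigenvalue; Max–min principle

## 1. Introduction

Eigenvalues of higher order tensors were introduced by Qi [14] and Lim [12]. For a real symmetric tensor of even order and dimension $n$, the largest and smallest H-eigenvalues are the extrema of a Rayleigh quotient, and Qi conjectured that there are at least $n$ H-eigenvalues in all. Chang, Pearson and Zhang [3, Theorem 3.6] proved this, counting multiplicity, for any weakly symmetric tensor $A$ relative to a weakly symmetric positive definite tensor $B$.

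Their proof rests on two substantial results: the Ljusternik–Schnirelmann Multiplicity Theorem, and the computation of the category of real projective space. The simplest alternative known to us replaces the category by the Krasnoselskii genus; see Struwe [18] for the method, and Jost and Zhang [8] and Tudisco and Zhang [19] for pairs of homogeneous functions. It still needs an equivariant deformation lemma, the subadditivity and neighborhood properties of the genus, and the Borsuk–Ulam theorem.

The purpose of this paper is to prove the theorem in full without quoting any of these. We take the Courant–Fischer max–min formula and allow the constraints to be forms of any odd degree. One gradient step for the Rayleigh quotient is a polynomial map of odd degree, so substituting it into a constraint gives another admissible constraint. This yields a single inequality, (3.4), which gives both the eigenvalues and their multiplicities.

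The method needs the fact that $n-1$ real forms of odd degree in $n$ variables have a nontrivial common real zero. This is classical, see Behrend [2] and Lang [11], and it is the polynomial case of the Borsuk–Ulam theorem, see [1,9]. Since it carries part of the difficulty, we prove it too, by linear algebra.

The max–min scheme goes back to Courant, Fischer, Ljusternik, Schnirelmann and Krasnoselskii. A decreasing map takes the place of a flow in Rudyak and Schlenk [15], and monotone iterations for tensor eigenpairs are used by Kolda and Mayo [10]. Our contribution is to keep both the constraints and the descent step polynomial, which removes the topology from the argument. We have not seen this done elsewhere.

The paper has three further sections. Section 2 gives the definitions and the lemma on odd forms. Section 3 proves the main result, Theorem 3.2. Section 4, which the proof does not use, shows that we obtain the same eigenvalues and multiplicity bound as the genus method, and derives the semi-definite theorem of [3] as a consequence.

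## 2. The eigenvalue problem

Let $(\cdot,\cdot)$ and $\|\cdot\|$ be the Euclidean inner product and norm on $\mathbb R^n$, and let $S$ be the unit sphere. For a real tensor $A=(A_{i_1\cdots i_m})$ of order $m\ge2$ and dimension $n$, write

$$Ax^{m-1}=\Big(\sum_{i_2,\dots,i_m=1}^nA_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}\Big)_{1\le i\le n},\qquad f_A(x)=(x,Ax^{m-1}).$$

**Definition 2.1** ([3]). The tensor $A$ is *weakly symmetric* if $\nabla f_A(x)=mAx^{m-1}$ for all $x\in\mathbb R^n$. It is *positive definite* if $f_A>0$ on $S$, and *positive semi-definite* if $f_A\ge0$ on $S$. Let $B$ be a second tensor of the same order and dimension. If $\lambda\in\mathbb R$ and $x\in\mathbb R^n\setminus\{0\}$ satisfy

$$(A-\lambda B)x^{m-1}=0,\tag{2.1}$$

we call $\lambda$ a *real eigenvalue* and $x$ a *real eigenvector*. We denote by $K_\lambda$ the set of solutions $x\in S$ of (2.1). Its elements come in pairs $\pm x$.

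Symmetric tensors are weakly symmetric, and a positive definite tensor has even order. In [3] it is also required that $Ax^{m-1}\not\equiv0$, which we shall not need.

By an *odd form* we mean a real homogeneous polynomial of odd degree. The zero polynomial counts as an odd form of degree one.

**Lemma 2.2.** *Any $n-1$ or fewer odd forms in $n$ variables have a common zero on $S$.*

**Proof.** The case $n=1$ is trivial. Adding zero forms if necessary, we may assume there are exactly $r=n-1\ge1$ forms $p_1,\dots,p_r$, of odd degrees $d_1,\dots,d_r$. Let $P=\mathbb R[y_1,\dots,y_r]$. For a real parameter $t$, put

$$q_i(y)=y_i^{d_i}+t\,p_i(y,1),\qquad 1\le i\le r,$$

and let $J=q_1P+\dots+q_rP$.

1° *For all but countably many $t$, the space $P/J$ has odd dimension.* Given a multi-index $\alpha$, write $\alpha_i=\beta_id_i+\rho_i$ with $0\le\rho_i<d_i$, and set

$$e_\alpha=\prod_{i=1}^r q_i^{\beta_i}y_i^{\rho_i}.$$

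Then $\deg e_\alpha\le|\alpha|$, and $e_\alpha=y^\alpha$ when $t=0$. For each $N$, consider the square matrix expressing $\{e_\alpha\}_{|\alpha|\le N}$ in terms of $\{y^\alpha\}_{|\alpha|\le N}$. Its determinant is a polynomial in $t$ with value $1$ at $t=0$, so it has finitely many roots. Hence the $e_\alpha$ form a basis of $P$ for all $t$ outside a countable set. Fix such a $t>0$.

Multiplying $e_\alpha$ by $q_i$ just replaces $\alpha_i$ by $\alpha_i+d_i$. Thus $J$ is the span of those $e_\alpha$ with $\alpha_i\ge d_i$ for some $i$, and $\dim P/J=d_1\cdots d_r$, which is odd.

2° *The $q_i$ have a common real zero.* Among the odd-dimensional subspaces of $P/J$ that are invariant under multiplication by $y_1,\dots,y_r$, choose one, $W$, of least dimension. Since $\dim W$ is odd, multiplication by $y_i$ on $W$ has a real eigenvalue $a_i$. The kernel and the image of $y_i-a_i$ on $W$ are invariant, and their dimensions add up to $\dim W$. The image is smaller than $W$, so its dimension is even. The kernel therefore has odd dimension and equals $W$.

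Consequently each $q\in P$ acts on $W$ as the scalar $q(a)$, where $a=(a_1,\dots,a_r)$. Each $q_i$ acts as zero and $W\ne0$, so $q_i(a)=0$.

3° Let $u=(a,1)/\|(a,1)\|\in S$. By homogeneity $u_i^{d_i}+t\,p_i(u)=0$, so $|p_i(u)|\le1/t$ for all $i$. Since $t$ can be taken arbitrarily large, the minimum of $\max_i|p_i|$ on the compact set $S$ is zero. □

**Remark 2.3.** Proofs of Lemma 2.2 by Bézout's theorem, resultants or Poincaré series can be found in [7,17]. The devices used above are also known. Comparison with the pure powers $y_i^{d_i}$ comes from Macaulay's treatment of the resultant [13]. Finding zeros as joint eigenvalues of multiplication operators is standard [4]; see [16] for an application of commuting matrices to real solutions. The kernel and image argument in 2° is taken from Derksen [5].

## 3. Real eigenvalues

In this section $A$ and $B$ are weakly symmetric tensors of order $m$ and dimension $n$, and $B$ is positive definite. Define

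$$R(x)=\frac{f_A(x)}{f_B(x)}\quad(x\ne0),\qquad v(x)=f_B(x)\,Ax^{m-1}-f_A(x)\,Bx^{m-1}.$$

The function $R$ is smooth and homogeneous of degree zero, and the components of $v$ are forms of degree $2m-1$. Taking the inner product of (2.1) with $x$ gives $\lambda=R(x)$. Hence

$$K_\lambda=\{x\in S\mid R(x)=\lambda,\ v(x)=0\}.\tag{3.1}$$

**Lemma 3.1.** *There are a constant $c>0$ and a map $T:\mathbb R^n\to\mathbb R^n$, whose components are forms of degree $2m-1$, such that*

$$T(x)\neq0\quad\text{and}\quad R(T(x))\le R(x)-c\|v(x)\|^2,\qquad\forall x\in S.\tag{3.2}$$

**Proof.** By weak symmetry, $\nabla R=mf_B^{-2}v$. Let $b>0$ be the minimum of $mf_B^{-2}$ on $S$. The Hessian of $R$ is homogeneous of degree $-2$, so its operator norm is bounded on $\{\|x\|\ge1\}$ by some $L>0$. Put $\tau=b/L$ and

$$T(x)=\|x\|^{2m-2}x-\tau v(x).$$

Let $x\in S$. Since $(x,v(x))=0$, the segment from $x$ to $T(x)=x-\tau v(x)$ lies in $\{\|x\|\ge1\}$. So $T(x)\ne0$, and Taylor's formula gives

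$$R(T(x))\le R(x)-\tau b\|v(x)\|^2+\tfrac12L\tau^2\|v(x)\|^2.$$

This is (3.2) with $c=b^2/(2L)$. □

For $1\le k\le n$ we define

$$\lambda_k=\sup_{h_1,\dots,h_{k-1}}\ \min\{R(x)\mid x\in S,\ h_1(x)=\dots=h_{k-1}(x)=0\},\tag{3.3}$$

where the $h_i$ range over all odd forms in $n$ variables. For $k=1$ there is no constraint. By Lemma 2.2, each minimum is taken over a nonempty compact set, so $\min_SR\le\lambda_k\le\max_SR$. An extra constraint cannot lower a minimum, so $\lambda_1\le\dots\le\lambda_n$.

**Theorem 3.2.** *Let $A$ and $B$ be real weakly symmetric tensors of the same order $m$ and dimension $n$, with $B$ positive definite. Then $\lambda_1,\dots,\lambda_n$ are real eigenvalues of (2.1), and a value which occurs $\mu$ times in this list has $\mu$ linearly independent real eigenvectors. In particular, there are at least $n$ real eigenvalues, counting multiplicity, and they have $n$ distinct pairs of real unit eigenvectors.*

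**Proof.** Suppose $\lambda=\lambda_k=\dots=\lambda_{k+\mu-1}$, where $\mu\ge1$.

1° *Any $\mu-1$ odd forms $g_1,\dots,g_{\mu-1}$ have a common zero in $K_\lambda$.* For $\mu=1$ this means that $K_\lambda\neq\emptyset$.

Let $\varepsilon>0$. Since $\lambda_k=\lambda$, there are odd forms $h_1,\dots,h_{k-1}$ such that $R\ge\lambda-\varepsilon$ at their common zeros on $S$. By homogeneity, the same holds at all their nonzero common zeros. Now

$$h_1\circ T,\ \dots,\ h_{k-1}\circ T,\ g_1,\ \dots,\ g_{\mu-1}$$

are $k+\mu-2$ odd forms. Since $\lambda_{k+\mu-1}=\lambda$, they have a common zero $x_\varepsilon\in S$ with $R(x_\varepsilon)\le\lambda$. The point $T(x_\varepsilon)$ is a nonzero common zero of the $h_i$, so (3.2) gives

$$\lambda-\varepsilon\ \le\ R(T(x_\varepsilon))\ \le\ R(x_\varepsilon)-c\|v(x_\varepsilon)\|^2\ \le\ \lambda-c\|v(x_\varepsilon)\|^2.\tag{3.4}$$

Thus $v(x_\varepsilon)\to0$ and $R(x_\varepsilon)\to\lambda$ as $\varepsilon\to0$. By compactness, $x_\varepsilon$ converges along some sequence $\varepsilon\to0$. The limit is a common zero of the $g_j$, and it lies in $K_\lambda$ by (3.1).

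2° Suppose $K_\lambda$ were contained in the span of $\mu-1$ vectors $w_1,\dots,w_{\mu-1}$. Then 1°, with $g_j(x)=(w_j,x)$, would give a unit vector which lies in this span and is orthogonal to it. This is impossible, so $K_\lambda$ contains $\mu$ linearly independent vectors.

Choose such vectors for each distinct value in the list. This gives $n$ unit eigenvectors. Those belonging to different values are not proportional, by (3.1), so the $n$ pairs are distinct. □

**Corollary 3.3** ([3, Corollary 3.7]). *A real symmetric tensor of even order $m$ and dimension $n$ has at least $n$ H-eigenvalues, counting multiplicity, with $n$ distinct pairs of real eigenvectors. The same is true of Z-eigenvalues, and of D-eigenvalues for a symmetric positive definite matrix $D$.*

**Proof.** Apply Theorem 3.2 to the symmetric tensor $B$ with $f_B(x)=\sum_ix_i^m$, $\|x\|^m$ or $(Dx,x)^{m/2}$, respectively, and scale the eigenvectors so that $f_B(x)=1$. □

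**Remark 3.4.** If $\mu\ge2$, then by 1° the set $K_\lambda$ meets every hyperplane through the origin, so it is infinite. Hence, if there are only finitely many real unit eigenvectors, then $\lambda_1<\dots<\lambda_n$.

## 4. Further discussions

Two questions remain about the reach of the method.

**1. Is anything lost by avoiding topology?**

The genus $\gamma(K)$ of a nonempty compact set $K=-K\subset S$ is the least $j$ for which there is an odd continuous map $K\to\mathbb R^j\setminus\{0\}$, and $\gamma(\emptyset)=0$. In [8,19], the variational eigenvalues are defined by a min–max over sets of genus at least $k$, and multiplicity is measured by the genus of the set of eigenvectors. The category of subsets of projective space gives the same min–max values [6, Theorem 2.10]. Our proof recovers these values, together with their multiplicity bound.

**Proposition 4.1.** *Under the assumptions of Theorem 3.2,*

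$$\lambda_k=\min_{\gamma(K)\ge k}\ \max_{x\in K}R(x),\qquad1\le k\le n.$$

*If $\lambda$ occurs $\mu$ times among the $\lambda_k$, then $\gamma(K_\lambda)\ge\mu$.*

**Proof.** We claim that $\gamma(K)\le j$ if and only if some $j$ odd forms have no common zero in $K$. The case $j=0$ and the "if" part are clear. For the converse we use the standard approximation argument, see e.g. [17]. Approximate an odd continuous map $K\to\mathbb R^j\setminus\{0\}$ uniformly by a polynomial map $p$. If the approximation is close enough, then $\frac12(p(x)-p(-x))$ has no zero on $K$. Multiplying its homogeneous parts by suitable powers of $\|x\|^2$ turns its components into odd forms, without changing them on $S$.

Thus $\gamma(K)\ge k$ exactly when any $k-1$ odd forms have a common zero in $K$. By (3.3), each such $K$ satisfies $\max_KR\ge\lambda_k$, and $\{x\in S\mid R(x)\le\lambda_k\}$ is such a set. This proves the formula. The last assertion is now step 1° in the proof of Theorem 3.2. □

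**2. Does the method cover a semi-definite $B$?**

Theorem 4.1 of [3] treats the following case, for weakly symmetric tensors. The space $\mathbb R^n=Y\oplus Z$ is split into its first $r$ and last $n-r$ coordinates. The form $f_B$ depends only on the $Y$-component and is positive definite on $Y$, while $f_A$ is positive definite on $Z$. The proof there verifies the Palais–Smale condition on a noncompact manifold. The next statement contains that case, and it follows directly from Theorem 3.2.

**Theorem 4.2.** *Let $A$ and $B$ be real weakly symmetric tensors of even order $m$ and dimension $n$. Assume that $B$ is positive semi-definite, that $f_B>0$ on $Y\setminus\{0\}$ for a subspace $Y$ of dimension $r\ge1$, and that $f_A(x)>0$ whenever $x\ne0$ and $f_B(x)=0$. Then (2.1) has at least $r$ real eigenvalues, counting multiplicity, with $r$ distinct pairs of real unit eigenvectors.*

**Proof.** The open subsets $\{x\in S\mid f_A(x)+sf_B(x)>0\}$ of $S$ increase with $s$ and cover $S$. By compactness, $C=A+sB$ is positive definite for some $s$.

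Apply Theorem 3.2 to the pair $(-B,C)$. We obtain eigenvalues $\nu_1\le\dots\le\nu_n$ and pairwise nonproportional unit eigenvectors $x^{(1)},\dots,x^{(n)}$. By Lemma 2.2 applied in $Y$, any $r-1$ odd forms have a common zero on $S\cap Y$. Hence

$$\nu_r\le\max_{S\cap Y}\,(-f_B/f_C)<0.$$

For $k\le r$ and $x=x^{(k)}$, we may therefore divide $-Bx^{m-1}=\nu_k(A+sB)x^{m-1}$ by $\nu_k$. This gives (2.1) with $\lambda=-s-1/\nu_k$. □
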